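# Should Every Audit Be Finished? A Square-Root Law for Human Review

Claude

*Autonomous unpublished manuscript*

## Abstract

When service configurations are compared on textual evidence, the scarce resource is reviewer time, and the length of a review may depend on the verdict it will reach. Selective-auditing methods decide whether to start an audit and then carry it to the end. We ask what is gained by leaving reviews unfinished. Let $S$ be the effort needed to verify a case, with arbitrary dependence between $S$ and the verified outcomes. At a small gap $\Delta$, the worst-case characteristic cost of identifying the best configuration is $2/\Delta^2$ times a price per review. This price is $\mathbb E S$ if audits must be finished. We determine it exactly when they may be interrupted, and show that it lies between $(\mathbb E\sqrt S)^2$ and $2(\mathbb E\sqrt S)^2$. The lower value is the price for a manager who knows every review time in advance, and the constant 2 is sharp. A rule with no parameters attains the factor 2 by giving the $i$th case an effort limit proportional to $1/i^2$. In a queue with several reviewers, the same rule attains this factor for the time to certification at every arrival rate. The upper bounds hold at every gap and rest on a Hoeffding inequality for Kaplan–Meier weights with the classical constant.

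## 1 Introduction

Service organizations often choose among routing rules, prompts and language models by reading what these configurations produce. An automated judge can read everything but may be biased, so a reliable choice rests on human review. Ao et al. (2026) cast this task as fixed-confidence best arm identification. In their model, several configurations run on a common case, the manager decides whether to buy a human reference, and that one reference verifies all the outputs.

Their cost theory treats an audit as a purchase at a known price. In their review-queue experiment, however, a failed case takes five times as long to review as a successful one. The duration is thus unknown at the start and tied to the outcome. In that experiment, full auditing can build a backlog and fail to certify where a lower audit rate succeeds. This points to a decision that their model does not contain. Once a review has begun, should it be finished?

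The two obvious answers both have defects. Finishing every review lets a few difficult cases absorb most of the budget. Discarding slow reviews changes the population being measured, and a configuration that fails on difficult cases may then appear best. We therefore allow reviews to be paused, resumed or abandoned, and require correctness under every joint law of effort and outcome. We obtain four results.

First, we show that Kaplan–Meier weights satisfy Hoeffding's exponential inequality as if they were deterministic, although they may depend strongly on the outcomes. This gives finite-sample certificates from unfinished reviews.

Second, we find the exact small-gap price of a review for every effort distribution. It is given by the convex minorant of the total-time-on-test curve and is within a sharp factor 2 of $(\mathbb E\sqrt S)^2$. We identify precisely when interruption helps. We also give two-sided bounds at every gap, with no moment condition.

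Third, we give two algorithms that need no knowledge of the distribution. One uses limits proportional to $1/i^2$ and attains the factor 2. The other learns its limits from a short pilot and attains the exact price.

Last, we turn the first algorithm into a priority rule for the review queue. It submits every case and uses neither the arrival rate nor the review-time distribution. In the worst case at small gaps, it is within a factor 2 of every scheduler that sees review times on arrival. It loses nothing when the queue is not overloaded.

## 2 Related Literature

**Selective auditing and delayed feedback.** Ao et al. (2026) derive the characteristic cost of shared references for a finite model family. They prove validity under outcome-dependent delay and finite stopping under bounded delay, and they study congestion by simulation. Our lower bounds use the same change-of-measure method (Kaufmann et al., 2016). Manegueu et al. (2020) study regret under reward-dependent delays and find a transition at tail index $1/2$. In their model, waiting consumes no capacity.

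**Cancellation and restarts.** The closest work on identification is that of Vershinin et al. (2025). They characterize when cancelling a sensing action lowers the cost of sequential testing, with known observation laws and costs independent of the hypothesis. Luby et al. (1993) and Sharoff et al. (2020) study giving up in order to obtain a success or a reward sooner. In these problems a cancelled attempt can simply be replaced. In ours, the abandoned cases may determine the answer. Reia and Fontanari (2026) discuss the resulting bias in simulation.

**Random truncation and costly data.** Following up only some of the expensive cases goes back to Hansen and Hurwitz (1946). Rhee and Glynn (2015) optimize random truncation for unbiased simulation, and Kahalé (2019) solves that optimization by a convex hull. Hu et al. (2026) reweight aborted language-model rollouts. Abernethy et al. (2015) buy data of cost $c$ with probability proportional to $c^{-1/2}$ and prove order-optimal bounds when rejected offers are free. We borrow the square-root profile and the convex-hull device from this literature. To our knowledge, the exact identification cost over all interrupting policies, its sharp comparison with clairvoyance, and the queueing guarantee are new.

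**Censored data and scheduling.** Our estimator is Efron's (1967) redistribution form of the Kaplan–Meier estimator. Goldberg (2019), building on Bitouzé et al. (1999), proves Hoeffding-type bounds for such estimators. Those bounds involve inverse survival probabilities, and he asks for sharper ones. Our price formula uses the total-time-on-test curve (Barlow and Campo, 1975), and its slope plays the role of Weber's (1992) prevailing charge. Sharing effort by summable weights recalls Levin (1973). The factor 2 parallels that of Motwani et al. (1994) for total completion time.

Section 3 states the model, and Section 4 develops the estimator. Section 5 gives the characteristic costs, and Section 6 gives the algorithms. Sections 7 and 8 contain examples and discussion. All proofs are in the Electronic Companion.

## 3 Model and Setup

There are $K\ge2$ configurations, all evaluated on each case that is opened. Case $i$ has three components.

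- The pre-audit state $G_i$ contains the text, outputs and proxy scores.
- The verified vector $Y_i\in[0,1]^K$ is returned by one shared reference.
- The effort $S_i$ is the evaluation cost plus the cost of a complete review.

We take the evaluation cost as the unit, so $1<S_i<\infty$.

**Assumption 1.** The triples $(G_i,S_i,Y_i)$ are i.i.d. with law $\nu$. The means $\theta_k=\mathbb E Y_k$ have a unique maximizer $k^\star$.

The three components may depend on each other in any way. Write $\Delta_\nu$ for the gap between the two largest means and $H$ for the distribution function of $S$. Put
$$\bar H=1-H,\qquad M=\mathbb E\sqrt S,\qquad \beta=\log(1/\delta),\qquad 0<\delta<1/2.$$

At each step, a possibly randomized policy either stops with a recommendation or proceeds as follows.

1. It chooses a new or previously opened case $i$ and raises its *limit* to some $u\in[1,\infty]$.
2. Its total spending on that case becomes $S_i\wedge u$.
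3. It sees $G_i$. It sees $(S_i,Y_i)$ if $S_i\le u$, and otherwise learns that the review is unfinished.

The cost is total spending, and is infinite if the policy never stops. A policy is *$\delta$-correct* if, under every law satisfying Assumption 1, it stops with a wrong answer with probability at most $\delta$.

**Definition 1.** A *finishing* policy uses only the limits $1$ and $\infty$. A *clairvoyant* policy is told every $S_i$ in advance at no charge.

A finishing policy inspects the state and then either audits completely or does not audit, as in Ao et al. (2026). Let $\mathcal P(H,\Delta)$ contain the laws with effort distribution $H$ and gap at least $\Delta$. The worst-case characteristic cost is
$$C(H,\Delta)=\inf\ \sup_{\nu\in\mathcal P(H,\Delta)}\ \limsup_{\delta\downarrow0}\frac{\mathbb E_\nu[\mathrm{Cost}]}{\beta}.\tag{1}$$
The infimum is over families of $\delta$-correct policies, which may be designed using $H$ and $\Delta$. Define $C_{\rm fin}$ and $C_{\rm cl}$ in the same way for the two classes in Definition 1. Then $C_{\rm cl}\le C\le C_{\rm fin}$.

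## 4 Estimation from Unfinished Reviews

### 4.1 Redistributed weights

Fix limits $\infty\ge T_1\ge\dots\ge T_n>0$ and a *cut* $j\in\{1,\dots,n\}$. Start with weight $1/n$ on each of $n$ cases. For $i=n,n-1,\dots,j+1$, let
$$\mathcal R_i=\{i'<i:S_{i'}>T_i\}.$$
If $S_i>T_i$ and $\mathcal R_i$ is nonempty, transfer the weight of case $i$ in equal parts to the cases in $\mathcal R_i$. An abandoned case is thereby represented by cases that lasted as long and have limits at least as large.

Let $w_i$ be the final weights and put $V=\sum_iw_i^2$. Call case $i$ *resolved* if $S_i\le T_i\wedge T_j$, and let $W$ be the total weight of unresolved cases. These quantities are known once each case has been run to limit $T_i\wedge T_j$.

**Theorem 1.** Let $(S_i,Z_i)$ be i.i.d. with $Z_i\in[-1,1]$. For every real $\xi$,
$$\mathbb E\exp\Big\{\xi\Big(\sum_iw_iZ_i-\mathbb EZ\Big)-\frac{\xi^2V}{2}\Big\}\le1.$$
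Consequently, for $x>0$, with probability at least $1-e^{-x}$,
$$\Big|\sum_iw_iZ_i-\mathbb EZ\Big|\le\psi_n(V,x):=\sqrt{(V+n^{-2})\big(2x+\log(1+n^2)\big)}.\tag{2}$$

With infinite limits, the first display is Hoeffding's exponential inequality, so its constant cannot be improved.

### 4.2 Certificates

Assigning the least favorable outcome to each unresolved case gives the observable bound
$$L_{kk'}=\sum_{i\text{ resolved}}w_i(Y_{ik}-Y_{ik'})-W-\psi_n(V,x).$$
A *test* consists of the limits, the cut and the level $x$. It *certifies* $k$ if $L_{kk'}>0$ for every $k'\ne k$. By (2), it certifies a wrong configuration with probability at most $(K-1)e^{-x}$.

The next lemma says when it certifies the right one. Put $e_n=(2n+K)e^{-\sqrt n}$.

**Lemma 1.** There is a universal sequence $\epsilon_n\to0$ such that the following holds for all $n$ above a universal constant. Take an integer $j_0\in[n^{9/10},n]$, and put
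$$N(s)=\#\{i:T_i\ge s\},\qquad v=\mathbb E\frac1{N(S)\vee j_0}.$$
If
$$\Delta_\nu-2\bar H(T_{j_0})>\epsilon_n+(1+\epsilon_n)\sqrt{2vx},$$
then for some cut $j\ge j_0$ the test certifies $k^\star$ with probability at least $1-e_n$.

## 5 Information and Cost of Interrupted Reviews

### 5.1 The characteristic cost

Let $H^{-1}(x)=\inf\{s:H(s)\ge x\}$, and define
$$J(0)=0,\qquad J(x)=\mathbb E[S\wedge H^{-1}(x)]\quad(0<x\le1).$$
Thus $J(x)$ is the spending per case under the smallest common limit that finishes at least a fraction $x$ of the reviews. Let $\underline J$ be the supremum of the affine minorants of $J$, and let $r$ be its right derivative on $[0,1)$. Then $r$ is finite and nondecreasing, $r\ge1$, and $\underline J(x)=\int_0^xr$. Define the *price of a review* by
$$\Psi=\Big(\int_0^1\sqrt{r(x)}\,dx\Big)^2.\tag{3}$$

For $0<\Delta<1$, let $b(\Delta)$ be the unique solution $b$ of
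$$\mathbb E\min\{1,\sqrt{S/b}\}=\Delta.$$

**Theorem 2.** For every effort distribution $H$, the following limits hold as $\Delta\downarrow0$, with infinite values allowed:
$$\frac{\Delta^2}{2}C_{\rm fin}\to\mathbb ES,\qquad \frac{\Delta^2}{2}C\to\Psi,\qquad \frac{\Delta^2}{2}C_{\rm cl}\to M^2.$$
Moreover, for every $0<\Delta<1$,
$$C\le\frac{2\Psi}{\Delta^2}\qquad\text{and}\qquad b(\Delta)\le C_{\rm cl}\le C\le b(\Delta/4).\tag{4}$$

The hardest instances place the advantage of the best configuration in the cases that are expensive to reach. For example, suppose $\bar H(s)=s^{-a}$ for $s\ge1$. Then (4) gives
$$C\asymp\begin{cases}\Delta^{-2},&a>1/2,\\ \Delta^{-2}\log^2(1/\Delta),&a=1/2,\\ \Delta^{-1/a},&a<1/2.\end{cases}$$
In contrast, $C_{\rm fin}$ is infinite whenever $a\le1$.

### 5.2 Value of interruption and of advance knowledge

**Theorem 3.**

1. Always $M^2\le\Psi\le2M^2$. If $\bar H(s)=s^{-a}$ for $s\ge1$, with $1/2<a<1$, then $\Psi\ge M^2/a$. Hence the constant 2 is best possible.
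2. Always $\Psi\le\mathbb ES$. When $\mathbb ES<\infty$, equality holds if and only if $\mathbb E[S-u\mid S>u]\le\mathbb ES$ for every $u\ge0$ with $\bar H(u)>0$.

For finite mean effort, interruption therefore lowers the price exactly when a review in progress can have more expected work left than a fresh case. The saving can be arbitrarily large. Once interruption is allowed, a perfect forecast of review times saves at most a further factor 2.

## 6 Selection Algorithms

### 6.1 Inverse-square limits

A *design* consists of a cap $u\in[1,\infty]$ and a positive nonincreasing function $\rho(s)$, defined for finite $s\in(0,u]$ and equal to one on $(0,1]$. Roughly, $\rho(s)$ is the fraction of cases allowed effort $s$.

To *run* a design, proceed through stages $n=1,2,\dots$. At stage $n$, raise the limit of each case $i\le n$ to
$$T_{i,n}=\sup\{s\le u:\rho(s)\ge i/n\}.$$
Apply the tests with all cuts $j\le n$ at level $x_n=\log(4Kn^5/\delta)$, and stop at the first certificate. Two quantities govern the run:
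$$A(\rho,u)=\int_0^u\rho(s)\bar H(s)\,ds,\qquad B(\rho,u)=\mathbb E\frac1{\rho(S\wedge u)}.$$
The first bounds the expected spending per case. The second measures the inflation of the squared confidence width.

> **Algorithm 1 (Inverse-square limits).** Run the design $\rho(s)=\min\{1,s^{-1/2}\}$ with no cap. At stage $n$, case $i\le n$ thus has limit $(n/i)^2$.

Here $A=2M-1$ and $B=M$. A clairvoyant policy can use the same completion rates while spending only $M$ per case, because it never starts a review that it will abandon. This is the source of the factor 2.

### 6.2 Learned limits

For a design with a finite cap, define
$$U(\rho,u)=\frac{2A(\rho,u)B(\rho,u)}{(\Delta_\nu-2\bar H(u))_+^2}.$$

> **Algorithm 2 (Learned limits).**
> 1. Put $n_0=\lceil\sqrt\beta\rceil+2$ and $u_0=\log n_0$. Run $n_0$ pilot cases to limit $u_0$.
> 2. Estimate $H$ on $[0,u_0]$ by the empirical distribution function. Estimate $\Delta_\nu$ by the gap between the two largest pilot means of $Y_k\mathbf 1\{S\le u_0\}$.
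> 3. Among designs with $u\le u_0$ and $\rho(u)\ge1/u_0$, maximize the plug-in estimate of $U^{-1/2}$ to within $1/n_0$.
> 4. Run this design on fresh cases for at most $n_0^3$ stages. If it gives no certificate, run Algorithm 1 on fresh cases.

**Theorem 4.** Both algorithms are $\delta$-correct and have finite expected cost under every law satisfying Assumption 1. Moreover,
$$\limsup_{\delta\downarrow0}\frac{\mathbb E_\nu[\mathrm{Cost}]}\beta\le\begin{cases}2M(2M-1)/\Delta_\nu^2&\text{for Algorithm 1},\\[2pt] \min\{2\Psi/\Delta_\nu^2,\ b(\Delta_\nu/4)\}&\text{for Algorithm 2}.\end{cases}$$

Neither algorithm draws audit coins. The order of the i.i.d. cases supplies the randomization.

### 6.3 The review queue

Now let case $i$ arrive at time $i/\lambda$, and let $S_i\in(0,\infty)$ be its review time, with $M<\infty$. There are $m$ reviewers of unit speed. A case occupies at most one reviewer at a time, and paused work is retained. The objective is the calendar time $\tau$ to certification.

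Replacing cost by $\tau$ in (1) defines the characteristic time $\mathcal T$. Let $\mathcal T_{\rm cl}$ refer to schedulers that learn $S_i$ on arrival, and $\mathcal T_{\rm fin}$ to schedulers that never interrupt a review. Put
$$c^\star=\sup\big\{c>0:\lambda\,\mathbb E[S\wedge\sqrt{cS}]\le m\big\},\qquad \Gamma=\frac1\lambda\,\mathbb E\big[1\vee\sqrt{S/c^\star}\big].$$
If $\lambda\mathbb ES\le m$, then $c^\star=\infty$ and $\Gamma=1/\lambda$.

> **Algorithm 3 (Inverse-square priority).**
> 1. Submit every case. Give case $i$ the index $\lfloor i\sqrt{a_i}\rfloor$, where $a_i$ is the service it has received.
> 2. Serve up to $m$ unfinished cases with the smallest indices, breaking ties by arrival order.
> 3. For all positive integers $n$, $q\le n^2$ and $j\le n$, consider the test on the first $n$ cases with limits $(q/i)^2$, cut $j$ and level $x_n$. Apply it as soon as each $i\le n$ has received service $S_i\wedge(q/(i\vee j))^2$. Stop at the first certificate.

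**Theorem 5.**

1. Algorithm 3 is $\delta$-correct, and $\limsup_{\delta\downarrow0}\mathbb E_\nu\tau/\beta\le4\Gamma/\Delta_\nu^2$. If $\lambda\mathbb ES\le m$, the bound improves to $2\Gamma/\Delta_\nu^2$.
2. As $\Delta\downarrow0$, we have $\liminf\Delta^2\mathcal T_{\rm cl}\ge2\Gamma$ and $\liminf\Delta^2\mathcal T_{\rm fin}\ge2\,\mathbb ES/m$.
3. For the Pareto laws in Theorem 3, if $\lambda M\ge m$, then $\liminf_{\Delta\downarrow0}\Delta^2\mathcal T\ge2\Gamma/a$. Hence the constant 4 cannot be lowered, even by a scheduler that knows $H$ and $\lambda$.

A growing backlog is therefore compatible with nearly optimal certification time. The priority rule adapts the effective audit rate to the available capacity.

## 7 Numerical Examples

Table 1 evaluates our formulas for three effort distributions. The entries are calculated, not simulated. The first row doubles the review times in the queue experiment of Ao et al. (2026) and uses their overall success rate.

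**Table 1.** Price per review.

| Effort distribution | Finishing, $\mathbb ES$ | Optimal, $\Psi$ | Algorithm 1 bound, $M(2M-1)$ | Clairvoyant, $M^2$ |
|---|---:|---:|---:|---:|
| 2 with probability .6, otherwise 10 | 5.20 | 4.96 | 6.82 | 4.47 |
| 2 with probability .99, otherwise 2000 | 21.98 | 3.44 | 4.98 | 3.41 |
| Pareto, $a=3/4$ | $\infty$ | 14.13 | 15.00 | 9.00 |

With mild variability, interruption saves little, and finishing has a better guarantee than Algorithm 1. With rare escalations, the optimal design finishes about one escalated review in 31 and lowers the price more than sixfold.

## 8 Conclusions and Discussion

When reviews can be interrupted, the cost of reliable selection is governed by the mean square root of review effort. Three practical points follow.

First, unfinished reviews belong in the data record. Their elapsed times determine the weights of the finished ones. Second, the right to interrupt secures most of the worst-case benefit of forecasting review times. Third, when the aim is timely certification, a suitable service order can replace tuning of the audit rate, up to a factor 2.

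The results have limits. The certificates are valid at every $\delta$, but the cost comparisons concern $\delta\downarrow0$, and the exact prices also take $\Delta\downarrow0$. Optimality is for each effort distribution and in the worst case over outcomes, so a proxy that predicts outcomes well can save more on a particular instance. We also assume that resuming a review is free.

---

# Electronic Companion

We prove the estimation results first and the cost guarantees next. We then prove the lower bounds and the queueing theorem.

## EC.1 Proofs of the Results in Section 4

Neither proof in this section uses the normalization $S>1$.

### EC.1.1 Proof of Theorem 1

For a weight vector $w$, put $\Phi(w)=\sum_i(\xi w_iZ_i-\xi^2w_i^2/2)$. At the initial weights, Hoeffding's lemma gives $\mathbb Ee^{\Phi}\le e^{\xi\mathbb EZ}$. We show that no transfer increases $\mathbb Ee^\Phi$.

Let $\mathcal F_i$ be generated by the records obtained when each case $i'$ is run to limit $T_{i'}\wedge T_i$. The weights just before and just after step $i$ are $\mathcal F_i$-measurable. Given $\mathcal F_i$, the cases are independent.

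Suppose step $i$ transfers weight. The $h\ge2$ cases in $\mathcal R_i\cup\{i\}$ each have the conditional law of $(S,Z)$ given $S>T_i$. Their weights are equal before the step, because they all belong to $\mathcal R_{i'}$ for every $i'>i$. Let $\omega$ be their total weight, and define
$$g(y)=\log\mathbb E[e^{yZ}\mid S>T_i]-y^2/2.$$
Their factor in $\mathbb E[e^\Phi\mid\mathcal F_i]$ changes from $\exp\{h\,g(\xi\omega/h)\}$ to $\exp\{(h-1)g(\xi\omega/(h-1))\}$. The other factors do not change.

Every law on $[-1,1]$ has variance at most one, so $g$ is concave. Since $g(0)=0$,
$$g(\xi\omega/h)\ge\frac{h-1}{h}\,g\big(\xi\omega/(h-1)\big).$$
Thus the factor does not increase, which proves the first claim.

For the second claim, we use the mixture method (de la Peña et al., 2004). Put $D=\sum_iw_iZ_i-\mathbb EZ$. Integrating over a centered normal $\xi$ of variance $n^2$ gives
$$\mathbb E\Big[(1+n^2V)^{-1/2}\exp\frac{D^2}{2(V+n^{-2})}\Big]\le1.$$
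Markov's inequality and $V\le1$ give (2). ∎

### EC.1.2 Proof of Lemma 1

Put $\eta=n^{-1/10}$, so that $j_0\ge\eta n$ and $\eta^5n=\sqrt n$. The numbers $p_i=\bar H(T_i)$ are nondecreasing. Let $j$ be the largest index at least $j_0$ with $p_j\le\eta$, or $j_0$ if there is none. Then $p_j\le p_{j_0}+\eta$, and $p_i>\eta$ for $i>j$.

Write $I_i=\mathbf 1\{S_i>T_i\}$, $R_i=|\mathcal R_i|$ and $\ell_i=N(S_i)\vee j$. Consider the following inequalities.

1. $R_i\ge(1-\eta)(i-1)p_i$ for each $i>j$.
2. $\sum_{i=\ell+1}^nI_i/((i-1)p_i)\le\sum_{i=\ell}^{n-1}1/i+\eta$ for each $j\le\ell<n$.
3. $\sum_i\mathbf 1\{i\le\ell_i\}/\ell_i^2\le v+\eta/n$.
4. $\#\{i\le j:S_i>T_j\}\le j(p_j+\eta)$.

Each inequality in item 1 fails with probability at most $e^{-\eta^4n/2}$, by Chernoff's bound. For the other items, apply Hoeffding's inequality to the independent summands.

- In item 2, the squared ranges sum to at most $2/(\eta^3n)$.
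- In item 3, the mean is $\mathbb E[1/(N(S)\vee j)]\le v$. Term $i$ lies in $[0,(i\vee j)^{-2}]$, so the squared ranges sum to at most $2/(\eta n)^3$.
- Item 4 fails with probability at most $e^{-2\eta^3n}$.

For large $n$, each of these at most $2n$ inequalities therefore fails with probability at most $e^{-\sqrt n}$. Suppose they all hold.

Every $R_i$ with $i>j$ is then positive. Case $i$ gives away its weight if $i>\ell_i$. Otherwise it belongs to the recipient set at exactly the steps above $\ell_i$. Since a donor and its recipients have equal weights,
$$w_i=\mathbf 1\{i\le\ell_i\}\,\alpha_{\ell_i},\qquad\text{where}\quad \alpha_\ell=\frac1n\prod_{i>\ell}\Big(1+\frac{I_i}{R_i}\Big).$$
Items 1 and 2 give, for $j\le\ell\le n$,
$$\log(n\alpha_\ell)\le\frac{\log(n/\ell)+1/\ell+\eta}{1-\eta}.$$
Since $n/\ell\le1/\eta$, it follows that $\alpha_\ell\le(1+o(1))/\ell$. Here and below, the $o(1)$ terms are universal. Items 3 and 4, together with $v\ge1/n$, yield
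$$V+n^{-2}\le(1+o(1))v,\qquad W\le p_{j_0}+o(1).$$

Apply (2) at level $\sqrt n$ to the $K-1$ differences $Y_{k^\star}-Y_k$. Outside a further event of probability at most $Ke^{-\sqrt n}$,
$$L_{k^\star k}\ge\Delta_\nu-\psi_n(V,\sqrt n)-2W-\psi_n(V,x)\quad\text{for all }k\ne k^\star.$$
Because $v\le n^{-9/10}$, we have $\psi_n(V,\sqrt n)=o(1)$ and $\psi_n(V,x)\le(1+o(1))\sqrt{2vx}+o(1)$. The lemma follows. ∎

## EC.2 Proof of Theorem 4

A run errs with probability at most $\sum_nn(K-1)e^{-x_n}<\delta/2$. Conditional on the pilot, the same bound holds for each of the two runs in Algorithm 2. Both algorithms are therefore $\delta$-correct.

### EC.2.1 The cost of a design

At most $n\rho(s)$ of the stage-$n$ limits exceed $s$. Hence, if stopping is ignored,
$$\mathbb E[\text{spending through stage }n]\le nA(\rho,u).\tag{EC.1}$$

Fix $\gamma,d_0>0$. Take a finite $u'\in[1,u]$ with $d:=\Delta_\nu-2\bar H(u')\ge d_0$, and define
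$$n_*=\big\lceil2(1+\gamma)B(\rho,u')\beta/d^2\big\rceil\ge2\beta.$$
Suppose $n\ge n_*$ and $j_0:=\lfloor n\rho(u')\rfloor\ge n^{9/10}$. Then $T_{j_0,n}\ge u'$ and $N(S)\vee j_0\ge\lfloor n\rho(S\wedge u')\rfloor$. Thus $v\le(1+1/j_0)B(\rho,u')/n$, and
$$2vx_n\le\frac{(1+1/j_0)\,d^2}{1+\gamma}+2n^{-9/10}\log(4Kn^5).$$
Lemma 1 now gives
$$\mathbb P(\text{no stage-}n\text{ test certifies})\le e_n,\tag{EC.2}$$
provided $n$ exceeds a constant depending only on $\gamma$, $d_0$ and $K$.

For Algorithm 1, fix any finite $u'\ge1$ with $d>0$. Spending through stage $n$ is surely at most $2n^2$, so (EC.2) gives finite expected cost. For small $\delta$,
$$\mathbb E[\mathrm{Cost}]\le\min\{n_*(2M-1),\,2n_*^2\}+\sum_{n\ge n_*}2(n+1)^2e_n.$$
The sum tends to zero, and $B(\rho,u')\le M$. Divide by $\beta$ and let $\delta\downarrow0$, then let $u'\to\infty$ and $\gamma\downarrow0$. This gives the stated bound. The display also shows that the expected cost is $O(\beta^2)$ for every $\nu$, even if $M=\infty$.

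### EC.2.2 Learning the design

Let $U^\star<\infty$ be the infimum of $U$ over designs with finite caps. Let $\Omega$ be the event that the pilot distribution function on $[0,u_0]$ and the $K$ pilot means all lie within $n_0^{-1/4}$ of their expectations. The Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities give $\mathbb P(\Omega^c)\le2(K+1)e^{-2\sqrt{n_0}}$.

On $\Omega$, the estimates of $A$ and $B$ have error at most $u_0n_0^{-1/4}$, uniformly over eligible designs. For $B$, this holds because $1/\rho(s\wedge u)$ is monotone with values in $[1,u_0]$. The gap estimate has error at most $2\bar H(u_0)+2n_0^{-1/4}$. Since $A$, $B$ and their estimates are at least one, the estimate of $U^{-1/2}$ has uniform error $o(1)$. Every fixed design with a finite cap is eventually eligible. The selected design therefore satisfies $U\le U^\star+o(1)$ on $\Omega$.

For this design, take $u'=u$. Then $d\ge\sqrt{2/U}$ and $A,B\le U/2$. Consequently $n_*=O(\beta)$, and $n_*\le n_0^3$ for small $\delta$. Also $\rho(u)\ge1/u_0$, so for small $\delta$ the bound (EC.2) applies to every $n\ge n_*$. Spending through stage $n$ is at most $nu_0$. The run thus has conditional expected cost at most
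$$n_*A+o(1)\le(1+\gamma)(U^\star+o(1))\beta.$$

The pilot costs at most $n_0u_0=o(\beta)$. The event $\Omega^c$ and the event that the fallback is used have probabilities smaller than every power of $1/\beta$. On these events, the main run costs at most $n_0^3u_0$, and the independent fallback has expected cost $O(\beta^2)$. Letting $\gamma\downarrow0$ gives $\limsup\mathbb E[\mathrm{Cost}]/\beta\le U^\star$. The expected cost is finite at each $\delta$ because the first two phases have bounded cost.

### EC.2.3 Two bounds on $U^\star$

First take $\rho(s)=\min\{1,s^{-1/2}\}$ and $u=b(\Delta_\nu/4)$. Then $B=\sqrt u\,\Delta_\nu/4$, $A\le2B$ and $\bar H(u)\le\Delta_\nu/4$. Thus $U^\star\le b(\Delta_\nu/4)$.

For the second bound, fix $z>r(0)$ and write $\{x:r(x)<z\}=[0,x_z)$. We claim that
$$J(x_z)=\underline J(x_z).\tag{EC.3}$$
The point $x_z$ is the smallest minimizer of $\underline J(x)-zx$. The function $J$ is nondecreasing and left-continuous, hence lower semicontinuous. So $J(x)-zx$ has a smallest minimizer $x^*$, with value $\mu$. Since $\mu+zx\le\underline J(x)\le J(x)$, the minimum of $\underline J(x)-zx$ is also $\mu$, and $x_z\le x^*$.

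Suppose $x_z<x'<x^*$. On $[0,x']$, the function $J(x)-zx$ is at least $\mu+\epsilon$ for some $\epsilon>0$. Then $\mu+zx+\epsilon(x'-x)$ is an affine minorant of $J$ that exceeds $\underline J$ at $x_z$, which is impossible. Hence $x_z=x^*$, and (EC.3) holds.

Now take $u=H^{-1}(x)$ with $0<x<1$, and set
$$\rho(s)=\sqrt{r(0)/r(H(s-))},\qquad 0<s\le u.$$
This is a design, because $H(u-)\le x<1$. Represent $S=H^{-1}(X)$ with $X$ uniform. Since $H(S-)\le X$, we have $B\le\sqrt{\Psi/r(0)}$.

For $y\in(0,1)$, put $z=r(0)/y^2$. If $\rho(s)>y$, then $H(s-)<x_z$, so $s\le H^{-1}(x_z)$. By (EC.3),
$$\int_0^u\mathbf 1\{\rho(s)>y\}\bar H(s)\,ds\le J(x_z)=\int_0^1r(t)\,\mathbf 1\big\{y<\sqrt{r(0)/r(t)}\big\}\,dt.$$
Integrating over $y$ gives $A\le\sqrt{r(0)\Psi}$. Thus $AB\le\Psi$, while $\bar H(u)\le1-x$. Letting $x\uparrow1$ gives $U^\star\le2\Psi/\Delta_\nu^2$. ∎

## EC.3 Proofs of the Results in Section 5

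### EC.3.1 The information requirement

Take a measurable function $t$ with values in $[0,1]$ and $\mathbb Et(S)=\Delta>0$. Define a law $\nu_t$ as follows. The state $G$ is constant and $S\sim H$. Given $S$, the outcome $Y_1$ is Bernoulli with mean $(1+t(S))/2$. Set $Y_2=1-Y_1$ and $Y_k=0$ for $k>2$. This law has gap $\Delta$.

Writing $\mathrm{kl}$ for binary relative entropy, put
$$h(s)=\mathrm{kl}\Big(\frac{1+t(s)}2,\frac12\Big)=\sum_{i\ge1}\frac{t(s)^{2i}}{2i(2i-1)}\le\frac{t(s)^2\,(1+t(s)^2)}2.\tag{EC.4}$$

**Lemma EC.1.** Suppose a $\delta$-correct policy, possibly clairvoyant, stops almost surely under $\nu_t$ and finishes a number of reviews with finite expectation. Then, under $\nu_t$,
$$\mathbb E\sum_{i\text{ finished}}h(S_i)\ge\mathrm{kl}(1-\delta,\delta).$$

*Proof.* Form an alternative by changing the conditional mean of $Y_1$ to $(1-\epsilon)/2$, so that configuration 2 is best. The efforts and the policy's randomization have the same law in both models. The stopped log-likelihood ratio is therefore a sum over finished cases. Each term has a bounded conditional absolute mean given $S_i$.

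Whether case $i$ is finished does not depend on $Y_i$, which is unseen until that moment. The expected log-likelihood ratio is thus
$$\mathbb E\sum_{i\text{ finished}}\mathrm{kl}\Big(\frac{1+t(S_i)}2,\frac{1-\epsilon}2\Big)\le\mathbb E\sum_{i\text{ finished}}\Big(h(S_i)+\log\frac1{1-\epsilon}\Big).$$
The event of stopping with recommendation 1 has probability at least $1-\delta$ under $\nu_t$ and at most $\delta$ under the alternative. Data processing bounds the left side below by $\mathrm{kl}(1-\delta,\delta)$. Let $\epsilon\downarrow0$. ∎

Finite expected cost implies both conditions of the lemma, because each finished case costs at least one. Recall also that $\mathrm{kl}(1-\delta,\delta)/\beta\to1$.

### EC.3.2 Proof of Theorem 2

Theorem 4 gives both upper bounds on $C$ in (4).

**Interrupting policies.** Let $g\ge0$ be any measurable function with $\int_0^xg\le J(x)$ for all $x$. We show that
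$$\liminf_{\Delta\downarrow0}\frac{\Delta^2}2C\ge\Big(\int_0^1\sqrt g\Big)^2.\tag{EC.5}$$
Taking $g=r$ then establishes the limit $\Psi$.

We may assume $\int\sqrt g>0$. Write $S=H^{-1}(X)$ with $X$ uniform, and fix $\Lambda>0$. For small $\Delta$, define
$$\gamma=\frac{\Delta}{\mathbb E\sqrt{g(X)\wedge\Lambda}},\qquad t(S)=\gamma\,\mathbb E\big[\sqrt{g(X)\wedge\Lambda}\,\big|\,S\big],\qquad\kappa=\frac{\gamma^2(1+\gamma^2\Lambda)}2.$$
By (EC.4) and Jensen's inequality, $h(S)\le\kappa\,\mathbb E[g(X)\mid S]$. Since $\{S\le u\}=\{X\le H(u)\}$, for every $u\in[0,\infty]$ we have
$$\mathbb E[h(S);S\le u]\le\kappa J(H(u))\le\kappa\,\mathbb E[S\wedge u].\tag{EC.6}$$

Fix the policy's randomization and all cases other than $i$. Let $T_i$ be the supremum of the limits the policy would place on case $i$ if that case were always reported unfinished. Set $T_i=0$ if it would never be opened. Then $T_i$ is independent of $S_i$.

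The actual run agrees with this hypothetical run until case $i$ finishes. Hence the spending on case $i$ is $S_i\wedge T_i$, and the case finishes only if $S_i\le T_i$. For a policy with finite expected cost, Lemma EC.1 and (EC.6) give
$$\mathrm{kl}(1-\delta,\delta)\le\sum_i\mathbb E[h(S_i);S_i\le T_i]\le\kappa\,\mathbb E[\mathrm{Cost}].$$
Thus $C\ge1/\kappa$. Letting $\Delta\downarrow0$ and then $\Lambda\to\infty$ proves (EC.5).

**Finishing policies.** Take $t\equiv\Delta$. Opening a case reveals nothing under $\nu_t$, so the decision to finish it is independent of its effort. Expected cost is therefore at least $\mathbb ES$ times the expected number of finished cases. Lemma EC.1 gives
$$C_{\rm fin}\ge\frac{2\,\mathbb ES}{\Delta^2(1+\Delta^2)}.$$
Conversely, run the design $\rho\equiv1$ with no cap. By (EC.2), its expected number of stages is at most $(2+o(1))\beta/\Delta^2$. Wald's identity gives $C_{\rm fin}\le2\,\mathbb ES/\Delta^2$.

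**Clairvoyant lower bounds.** A finished case costs $S_i$. By Lemma EC.1, $C_{\rm cl}\ge1/\kappa$ whenever $h(s)\le\kappa s$ for all $s$.

The choice $t(s)=\min\{1,\sqrt{s/b(\Delta)}\}$ gives $h(s)\le s/b(\Delta)$, which completes (4). The choice $t(s)=\gamma\sqrt{s\wedge\Lambda}$, with $\gamma=\Delta/\mathbb E\sqrt{S\wedge\Lambda}$, allows $\kappa=\gamma^2(1+\gamma^2\Lambda)/2$. Taking limits as before gives $\liminf\Delta^2C_{\rm cl}/2\ge M^2$.

**Clairvoyant upper bound.** Assume $M<\infty$. Fix $\zeta\in(0,1/2)$, and for $\Delta<\zeta$ put $u=(\zeta/\Delta)^2$. Treat the cases in order.

- If $S>u$, skip the case and set $Z_{kk'}=-1$.
- If $S\le u$, finish it with probability $S^{-1/2}$. Set $Z_{kk'}=\sqrt S\,(Y_k-Y_{k'})$ if it is finished, and $Z_{kk'}=0$ if it is skipped.

Under every law, $\mathbb EZ_{kk'}\le\theta_k-\theta_{k'}$. With $\xi=\Delta/M$, we have $|\xi Z_{kk'}|\le\zeta$. The running product of the factors $1+\xi Z_{kk'}$ is therefore a nonnegative supermartingale when $\theta_k\le\theta_{k'}$. Return $k$ once all its $K-1$ products are at least $K/\delta$. Ville's inequality shows that this policy is $\delta$-correct.

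Under $\nu\in\mathcal P(H,\Delta)$, we have $\mathbb EZ_{k^\star k}\ge\Delta-2\bar H(u)$ and $\mathbb EZ_{k^\star k}^2\le M$. For $|y|\le\zeta$, we have $\log(1+y)\ge y-y^2/(2(1-\zeta))$. Each log-product for $k^\star$ thus has drift at least
$$\mu=\frac{\Delta^2}M\Big(1-\frac{2\bar H(u)}\Delta-\frac1{2(1-\zeta)}\Big).$$
Since $M<\infty$, we have $\bar H(u)=o(\Delta)$, so $\mu>0$ for small $\Delta$.

The increments are bounded, so Hoeffding's inequality bounds the expected number of cases by $(1+o(1))\beta/\mu$. Each case costs at most $M$ in expectation. Wald's identity gives $C_{\rm cl}\le M/\mu$. Letting $\Delta\downarrow0$ and then $\zeta\downarrow0$ gives $\limsup\Delta^2C_{\rm cl}/2\le M^2$. ∎

### EC.3.3 Proof of Theorem 3

*Part 1.* Algorithm 1 gives $C_{\rm cl}\le C\le2M(2M-1)/\Delta^2$. The limits in Theorem 2 therefore give $M^2\le\Psi\le2M^2$.

For the Pareto law, $H^{-1}(x)=(1-x)^{-1/a}$. Differentiation gives $J(x)=1+a^{-1}\int_0^xH^{-1}$ for $x>0$. Taking $g=H^{-1}/a$ in (EC.5) gives $\Psi\ge M^2/a$. Here $M<\infty$, and $1/a\uparrow2$ as $a\downarrow1/2$.

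*Part 2.* By Cauchy–Schwarz, $\Psi\le\int_0^1r=\underline J(1)\le\mathbb ES$. When $\mathbb ES<\infty$, equality holds exactly when $r\equiv\mathbb ES$. By convexity, this is equivalent to $J(x)\ge x\,\mathbb ES$ for all $x$.

Since $J(H(u))\le\mathbb E[S\wedge u]$ and $H(H^{-1}(x))\ge x$, that condition is equivalent to $\mathbb E[S\wedge u]\ge H(u)\,\mathbb ES$ for all $u\ge0$. Subtracting both sides from $\mathbb ES$ gives $\mathbb E(S-u)_+\le\bar H(u)\,\mathbb ES$, which is the stated criterion. ∎

## EC.4 Proof of Theorem 5

### EC.4.1 Correctness and the number of cases

Each test is a fixed function of the first $n$ cases, regardless of when it is applied. The error probability is therefore at most $\sum_nn^3(K-1)e^{-x_n}<\delta$.

Let $\bar c=c^\star/4$ if $c^\star<\infty$, and let $\bar c=\operatorname{ess\,sup}S$ otherwise. Fix $0<c<\bar c$, and put
$$A_c=\mathbb E\int_0^S\min\{1,\sqrt{c/s}\}\,ds,\qquad B_c=\mathbb E\big[1\vee\sqrt{S/c}\big].$$
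We first check that $\lambda A_c<m$. If $c^\star=\infty$, this follows from $A_c<\mathbb ES\le m/\lambda$. If $c^\star<\infty$, continuity gives $\lambda\mathbb E[S\wedge\sqrt{c^\star S}]=m<\lambda\mathbb ES$. Hence $\mathbb P(S>c^\star)>0$, and
$$A_c\le\mathbb E[S\wedge\sqrt{4cS}]<\mathbb E[S\wedge\sqrt{c^\star S}]=m/\lambda.$$

Fix $\gamma>0$ and a finite $u\ge c$ with $d=\Delta_\nu-2\bar H(u)>0$. For large $n$, put $q=\lfloor n\sqrt c\rfloor$ and $j_0=\lfloor q/\sqrt u\rfloor$. Consider the tests on $n$ cases with limits $T_i=(q/i)^2$ and cuts $j\ge j_0$. Then $u\le T_{j_0}\le2u$, and the quantity $v$ in Lemma 1 satisfies
$$nv\to\mathbb E\big[1\vee\sqrt{(S\wedge u)/c}\big]\le B_c.$$
For small $\delta$, Lemma 1 shows that one of these tests certifies with probability at least $1-e_n$ whenever
$$n\ge n_*:=\lceil2(1+\gamma)B_c\beta/d^2\rceil.$$
Let $\sigma_n$ be the time at which all these tests are available, if stopping is ignored.

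### EC.4.2 The time at which the tests become available

We show that $\mathbb E\sigma_n\le n/\lambda+o(n)$. For every $i\ge1$, call the first $X_i=S_i\wedge(q/i)^2$ units of its review *urgent*. This is exactly the work done at indices below $q$, so it has priority over all other work. The means $\mathbb EX_i$ are nonincreasing, and $\sum_{i\le n}\mathbb EX_i\le nA_c$ as in (EC.1). Put
$$\Xi=\sup_\ell\Big|\sum_{i\le\ell}(X_i-\mathbb EX_i)\Big|,\qquad X^*=\sup_iX_i.$$

Call a time *saturated* if all reviewers are doing urgent work. Suppose $n/\lambda\le t<\sigma_n$. Some case $i\le n$ has received less than $X_i\wedge2u$ by time $t$. It is in service at every unsaturated time in $[i/\lambda,t]$, so those times have total length at most $2u$.

Let $t_0\le i/\lambda$ be the earliest time such that $[t_0,i/\lambda)$ is entirely saturated. At most $m-1$ cases that arrived before $t_0$ have urgent work left at $t_0$. Counting the urgent work done in $[t_0,t]$ gives
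$$m(t-t_0-2u)\le(m-1)X^*+\sum_{\lambda t_0\le i'\le\lambda t}X_{i'}.$$

The sum runs over at most $\lambda(t-t_0)+1$ consecutive indices, ending at an index at least $n$. By monotonicity, the average of $\mathbb EX_{i'}$ over these indices is at most $A_c$. The sum is therefore at most $(\lambda(t-t_0)+1)A_c+2\Xi$. Rearranging, and using $t_0\le n/\lambda$, gives
$$\sigma_n\le\frac n\lambda+\frac{2mu+A_c+mX^*+2\Xi}{m-\lambda A_c}.\tag{EC.7}$$
Since $\Xi,X^*\le2q^2$, we have $\sigma_n=O(n^2)$ surely.

For $z\ge0$,
$$\sum_i\mathbb E(X_i-z)_+\le q\,\varepsilon(z),\qquad\text{where}\quad\varepsilon(z)=\int_z^\infty s^{-1/2}\bar H(s)\,ds.$$
Here $\varepsilon(0)=2M<\infty$, so $\varepsilon(z)\to0$. The independent variables $X_i\wedge z$ have total variance at most $2zMq$. Applying Doob's inequality to them, and bounding the remainders by their sum, gives
$$\mathbb E\,\Xi\le2\sqrt{2zMq}+2q\,\varepsilon(z),\qquad\mathbb EX^*\le z+q\,\varepsilon(z).$$
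Letting $n\to\infty$ and then $z\to\infty$ shows that both expectations are $o(n)$. By (EC.7), $\mathbb E\sigma_n\le n/\lambda+o(n)$.

The algorithm stops no later than $\sigma_n$ for the first $n\ge n_*$ whose tests certify. Hence
$$\mathbb E\tau\le\mathbb E\sigma_{n_*}+\sum_{n\ge n_*}O(n^2)\,e_n\le n_*/\lambda+o(\beta).$$
Letting $u\to\infty$ and $\gamma\downarrow0$ gives $\limsup\mathbb E\tau/\beta\le2B_c/(\lambda\Delta_\nu^2)$.

Finally, let $c\uparrow\bar c$. If $c^\star<\infty$, then $B_c\to\mathbb E[1\vee2\sqrt{S/c^\star}]\le2\lambda\Gamma$. Otherwise $B_c\to1=\lambda\Gamma$. This proves Part 1.

### EC.4.3 Lower bounds

At most $\lambda\tau$ cases are finished, so Lemma EC.1 applies whenever $\mathbb E\tau<\infty$.

**Clairvoyant schedulers.** If $c^\star=\infty$, the choice $t\equiv\Delta$ gives the bound directly. Otherwise, take
$$t(s)=\gamma\sqrt{(1\vee(s/c^\star))\wedge\Lambda},$$
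with $\gamma$ chosen so that $\mathbb Et(S)=\Delta$. With $\kappa=\gamma^2(1+\gamma^2\Lambda)/2$,
$$h(s)\le\kappa\big[(1-s/c^\star)_++s/c^\star\big].$$

The finished cases have total review time at most $m\tau$. They have all arrived by time $\tau$, and the event $\{\tau\ge i/\lambda\}$ is independent of $S_i$. Lemma EC.1 therefore gives
$$\mathrm{kl}(1-\delta,\delta)\le\kappa\Big[\lambda\,\mathbb E(1-S/c^\star)_++\frac m{c^\star}\Big]\mathbb E\tau=\kappa\lambda^2\Gamma\,\mathbb E\tau.$$
The equality uses $m=\lambda\mathbb E[S\wedge\sqrt{c^\star S}]$ and the identity $(1-y)_++(y\wedge\sqrt y)=1\vee\sqrt y$. As $\Delta\downarrow0$ and then $\Lambda\to\infty$, we have $\Delta^2/\kappa\to2\lambda^2\Gamma^2$. Thus $\liminf\Delta^2\mathcal T_{\rm cl}\ge2\Gamma$.

**Schedulers that never interrupt.** Take $t\equiv\Delta$. Whether a review is started is independent of its length, and at most $m$ started reviews are unfinished at time $\tau$. For each finite $u$,
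$$\mathbb E[S\wedge u]\cdot\mathbb E[\text{number started}]\le m(\mathbb E\tau+u).$$
Apply Lemma EC.1, let $\delta\downarrow0$, and then let $u\to\infty$. This gives $\mathcal T_{\rm fin}\ge2\,\mathbb ES/(m\Delta^2(1+\Delta^2))$ and completes Part 2.

**General schedulers.** For the Pareto laws, repeat the proof of (EC.5) with $g=H^{-1}/a$. Now let $T_i$ be the service that case $i$ would receive before stopping if it never finished. Total service is at most $m\tau$, so $\liminf\Delta^2\mathcal T\ge2M^2/(am)$. If $\lambda M\ge m$, then $c^\star=(m/(\lambda M))^2\le1$ and $\Gamma=M^2/m$. This proves Part 3. ∎
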